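# Mapping a ReLU Network with Concentric Noises: Perfect Certificates for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A noise-based certificate for randomized smoothing sees the base classifier only through its responses to some noise distributions. Ettedgui et al. approximated the perfect certificate with exponentially many noises. They conjectured that a limited number of *concentric* noises could give perfect information on a piecewise linear classifier. We settle this question for fully connected ReLU networks of any depth with generic weights. We prove that the single curve $\sigma\mapsto\mathbb P[h(x+\sigma Z)=1]$ determines every connected component of the decision boundary up to a rotation about $x$, and that it determines nothing more. The conjecture therefore holds when both classes are connected. Without connectedness it can fail on an open set of weights. In the connected case, $D+1$ concentric Gaussians give the perfect certificate exactly, at all radii. Here $D$ is at most the number of weights and is bounded independently of the input dimension. For an open class of networks with decreasing widths, the architecture is the only prior needed, the recovery is Lipschitz stable, and $D-1$ noises cannot identify the classifier.

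## 1 Introduction

Randomized smoothing [1, 2] replaces a base classifier $h$ by its majority vote under noise. The standard certificate uses one number, the probability of the winning class at the input $x$, and must hold for every classifier that produces this number. For $p>2$, the resulting $\ell_p$ radius decays with the dimension $d$ [3, 4].

**Limitations of noise-based certificates.** Ettedgui, Araujo, Pinot, Chevaleyre and Atif [5] proposed to keep the smoothing noise fixed and to probe $h$ with further noises during certification. They approximate the perfect certificate by placing a noise on each cell of a grid, which takes a number of noises exponential in $d$. For a cone with known apex and axis, two concentric noises are enough. This led them to conjecture [5, Section 4.2] that a limited number of concentric noises might give perfect information on piecewise linear boundaries, including those of ReLU networks.

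There is reason to doubt this. Taken together, all isotropic noises centred at $x$ reveal only the fraction of each sphere about $x$ that lies in class 1. These fractions do not change when each sphere is rearranged separately. The boundary of a network can have exponentially many faces, and no such noise can be aimed at one of them.

**Closely related work.** Li et al. [6] certify with two concentric noises, but their exactness theorem needs a noise supported on the decision region itself. Mohapatra et al. [7] reach the perfect certificate in the limit, using derivatives of all orders. Identifiability results for ReLU networks [8–10] assume access to the network's values across the input space.

In geometry, convex polytopes can be recovered from directional moments [11]. Centred ellipsoids can be recovered from dual volumes, which are radial data [12]. Edelsbrunner et al. [13] recover a generic periodic point set from the volumes covered by growing balls. We borrow their use of distinct radii as labels. In our problem the incidences between the labelled faces must also be recovered, and we read them from an expansion in iterated integrals.

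Three of our tools are known: decomposition into orthoschemes [14], the independence criterion for iterated integrals of Deneufchâtel et al. [15], and the dimension count of Sontag [16] and Amir et al. [17]. We prove the versions we need. To our knowledge, the reconstruction theorem below is new even for convex polytopes.

**Our contributions.**

1. We determine exactly what concentric isotropic noises reveal about a generic piecewise linear classifier (Theorem 1). This covers almost every fully connected ReLU network. A counterexample shows that the conjecture needs a connectedness assumption (Proposition 3).
2. Under that assumption, $D+1$ concentric Gaussians give the perfect $\ell_2$ certificate (Theorem 2). Concentric Gaussians with diagonal covariances give the perfect $\ell_p$ certificate for every $p$, including $p=\infty$ (Theorem 3).
3. For networks that we call funnels, the infimum in the certificate can range over the whole architecture. The recovery is stable, and the number of noises needed for it is optimal to within one (Theorem 4).

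These results concern information. They do not provide an efficient algorithm (see Section 5).

## 2 General framework

Let $d\ge2$. A classifier is a measurable map $h:\mathbb R^d\to\{0,1\}$, considered up to null sets. Its *response* to a density $q$ at $x$ is
$$p(x,h,q)=\int h(z)\,q(z-x)\,dz .$$
Let $\gamma_\sigma$ be the density of $N(0,\sigma^2I)$. The *profile* of $h$ at $x$ is the function $\sigma\mapsto p(x,h,\gamma_\sigma)$.

A *rotation about $x$* means any isometry fixing $x$, reflections included. We write $g\simeq h$ if $g=h\circ U$ for such a rotation $U$.

**Definition 1 (Certificates [5]).** For a smoothing density $q_0$, the perfect certificate is
$$\mathrm{PC}(h,q_0,x,\epsilon)=\inf_{\|\delta\|_2\le\epsilon}p(x+\delta,h,q_0).$$
For a family $\mathcal Q$ of noises and a prior class $\mathcal F\ni h$, the noise-based certificate is
$$\mathrm{NCP}(h,q_0,x,\epsilon,\mathcal Q,\mathcal F)=\inf\big\{\mathrm{PC}(g,q_0,x,\epsilon):\ g\in\mathcal F,\ p(x,g,q)=p(x,h,q)\ \ \forall q\in\mathcal Q\big\}.$$

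If $q_0$ is isotropic and $g\simeq h$, then $g$ and $h$ have the same perfect certificate.

**Definition 2 (Polyhedral classifier).** A classifier is *polyhedral* if there are finitely many convex polyhedra of dimension $d-1$, possibly unbounded and called *facets*, with the following properties.

- Two facets are disjoint or meet in a common face.
- Each face of dimension $d-2$, called a *ridge*, lies in exactly two facets.
- The classifier is locally constant off the facets, and takes different values on the two sides of each facet.

Its *faces* are the facets and their nonempty faces. A *sheet* is a maximal family of facets linked through shared ridges.

**Definition 3 (Genericity).** A polyhedral classifier is *generic at $x$* if the distances from $x$ to the affine hulls of its faces are positive and pairwise distinct.

The squared distances from $x$ to two different affine subspaces are different polynomials in $x$. So a classifier whose faces have distinct affine hulls is generic at almost every $x$.

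**Definition 4 (ReLU networks).** Fix widths $n_0=d,\ n_1,\dots,n_L,\ n_{L+1}=1$. For $\theta=(W_l,b_l)_{l\le L+1}$, set
$$u^1=W_1z+b_1,\qquad u^{l+1}=W_{l+1}\,\mathrm{ReLU}(u^l)+b_{l+1},\qquad f_\theta(z)=u^{L+1},$$
and $h_\theta=\mathbb 1\{f_\theta>0\}$. Let $\mathcal N$ be the set of all $h_\theta$. Let $\mathcal N_x\subset\mathcal N$ consist of those that are polyhedral and generic at $x$. Put
$$P=\sum_{l=0}^{L}n_ln_{l+1},\qquad D=\sum_{i=1}^{n_1}\min(i,d)+\sum_{l=1}^{L}n_ln_{l+1}.$$

Thus $P$ is the number of weights, $D\le P$, and $D$ does not depend on $d$ once $d\ge n_1$.

## 3 What concentric noises can and cannot see

### 3.1 Piecewise linear decision boundaries

***Intuition of Theorem 1.*** *Each chain of nested faces contributes its own special function to the profile. These functions are linearly independent, so every chain can be read off, and neighbouring chains fit together in only one way.*

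**Theorem 1 (Reconstruction from concentric noises).** *Let $h$ and $g$ be polyhedral and generic at $x$. The following are equivalent.*

*(a) $h$ and $g$ have the same profile at $x$.*

*(b) $p(x,h,q)=p(x,g,q)$ for every isotropic density $q$.*

*(c) $h(x)=g(x)$, and the sheets of $h$ and $g$ can be paired so that each sheet of $h$ is carried onto its partner, facet by facet and with its class-1 side, by a rotation about $x$. The rotation may depend on the sheet.*

*If $h$ has at most one sheet, these conditions are equivalent to $g\simeq h$.*

**Sketch of proof.** We count the signed crossings of the segment from $x$ to the noisy point, then repeat this inside each facet. This writes the profile as a signed sum of iterated Gaussian integrals, indexed by chains of faces. Linear independence recovers all faces, with their distances, incidences and orientations. Each maximal chain defines an orthogonal frame, and a planar computation shows that this frame determines the frames of adjacent chains. $\square$

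The boundary of a convex polytope is a single sheet, and it is generic at almost every point.

**Corollary 1.** *Let $K$ and $K'$ be convex $d$-polytopes that are generic at $x$. If $\mathrm{Vol}(K\cap B(x,r))=\mathrm{Vol}(K'\cap B(x,r))$ for all $r$, then $K'$ is a rotation of $K$ about $x$.*

Some genericity is needed, since all cones with apex $x$ and a given solid angle have the same profile. For bounded regions, the same method gives an exact answer with no genericity.

**Proposition 1 (Scissors congruence).** *Two finite unions $K,K'$ of convex $d$-polytopes have the same profile at $x$ if and only if $\mathbb 1_K-\mathbb 1_{K'}$ is almost everywhere a finite sum of terms $\mathbb 1_T-\mathbb 1_{UT}$, where $T$ is a simplex and $U$ is a rotation about $x$.*

### 3.2 Decision boundaries of ReLU networks

**Proposition 2 (Almost every network is generic).** *Fix the architecture and $x$. For almost every $\theta$, we have $h_\theta\in\mathcal N_x$, and the sheets of $h_\theta$ are the connected components of $\{f_\theta=0\}$. For such $\theta$, there is at most one sheet if $\{f_\theta>0\}$ and $\{f_\theta<0\}$ are connected.*

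This applies with probability one to any fully connected network after an arbitrarily small Gaussian perturbation of its parameters. Experiments suggest that the class regions of trained networks tend to be connected [18]. The conjecture is false without such an assumption.

**Proposition 3 (Disconnected boundaries).** *Take hidden widths $(1,4)$, $x=0$, $q_0=\gamma_1$ and $\epsilon=12$. There is a nonempty open set of $\theta$ such that $h_\theta\in\mathcal N_x$ and, for every family $\mathcal Q$ of isotropic noises,*
$$\mathrm{NCP}(h_\theta,q_0,x,\epsilon,\mathcal Q,\mathcal N_x)<0.34,\qquad \mathrm{PC}(h_\theta,q_0,x,\epsilon)>0.6 .$$

## 4 Perfect certificates from finitely many noises

### 4.1 Arbitrary architectures

***Intuition of Theorem 2.*** *Up to rotations and rescalings, a network has $D$ degrees of freedom. A competitor cannot match the profile at $D+1$ random places unless it matches everywhere.*

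**Theorem 2 (Perfect $\ell_2$ certificate).** *Let $h\in\mathcal N_x$ have at most one sheet. For almost every $(\sigma_0,\dots,\sigma_D)\in(0,\infty)^{D+1}$, every $g\in\mathcal N_x$ with the same responses as $h$ to $\mathcal Q=\{\gamma_{\sigma_0},\dots,\gamma_{\sigma_D}\}$ satisfies $g\simeq h$. Hence, for every $\epsilon$ and every isotropic $q_0$,*
$$\mathrm{NCP}(h,q_0,x,\epsilon,\mathcal Q,\mathcal N_x)=\mathrm{PC}(h,q_0,x,\epsilon).$$
*Almost every choice of $2D+1$ variances works for all $x$ and all such $h$ simultaneously.*

An $\ell_p$ certificate also depends on the orientation of the boundary, which isotropic noises cannot see. Stretching the noises along the axes is enough to recover it.

**Theorem 3 (Perfect $\ell_p$ certificates).** *Let $h\in\mathcal N_x$ have at most one sheet. For almost every choice of $P+1$ centred Gaussians with diagonal covariances, every $g\in\mathcal N_x$ with the same responses differs from $h$ by sign changes of the coordinates of $z-x$. These noises therefore give the perfect certificate for every $\ell_p$ ball, $1\le p\le\infty$, and every $q_0$ invariant under sign changes.*

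### 4.2 The architecture as the only prior

The prior $\mathcal N_x$ leaves out a null set of parameters. We now replace it by $\mathcal N$, so that the certificate is valid for every network of the architecture.

**Definition 5 (Funnel).** A network is a *funnel* if $W_1$ has full row rank and, for $2\le l\le L+1$, the columns of $W_l$ positively span $\mathbb R^{n_l}$ and still do after any one or two are removed.

This condition is open and can be checked by linear programming. Suppose the weights are independent centred Gaussians and $n_1\le d$. By Wendel's theorem [19], $m$ such columns fail to positively span $\mathbb R^n$ with probability $\mathbb P[\mathrm{Bin}(m-1,\frac12)<n]$. For example, a 784–300–100–1 network fails to be a funnel with probability at most
$$\tbinom{300}{2}e^{-16.5}+\tbinom{100}{2}2^{-97}<0.004,$$
by Hoeffding's inequality. For this architecture, $D=75{,}250$.

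Let $\mu$ be the probability measure with density proportional to $(1+\|z-x\|^2)^{-(d+1)/2}$.

***Intuition of Theorem 4.*** *A funnel has a connected boundary on which all $D$ degrees of freedom are visible. Degenerate networks and their limits have fewer degrees of freedom, so they almost never imitate a funnel.*

**Theorem 4 (Stable and nearly optimal recovery).** *Fix the architecture and $x$.*

*(i) For almost every $(\sigma_0,\dots,\sigma_D)$ and almost every funnel $\theta$, there is $C<\infty$ such that every $g\in\mathcal N$ satisfies*
$$\inf_U\|g-h_\theta\circ U\|_{L^1(\mu)}\le C\max_{0\le i\le D}\big|p(x,g,\gamma_{\sigma_i})-p(x,h_\theta,\gamma_{\sigma_i})\big|,$$
*where $U$ ranges over rotations about $x$. In particular, $\mathrm{NCP}=\mathrm{PC}$ with the prior $\mathcal N$, for every $\epsilon$ and every isotropic $q_0$.*

*(ii) For any $D-1$ noises, concentric or not, there are two funnels $g\not\simeq h$ with the same responses. If the noises are of the form $\gamma_\sigma$, almost every funnel $h$ has such a $g$.*

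**Sketch of proof.** By Theorem 1, the response map has finite fibres at almost every funnel, so it has rank $D$ there. We embed all networks in a compact semialgebraic set of dimension $D$. The responses of its exceptional points have zero $D$-dimensional measure. The remaining fibres consist of finitely many rotations of $h_\theta$, and the response map is bi-Lipschitz near each of them. $\square$

## 5 Discussion on computational cost

Stability allows the responses to be replaced by Monte Carlo estimates. Draw $m$ samples from each of the $D+1$ noises, and let $\eta=\sqrt{\ln(2(D+1)/\zeta)/(2m)}$. Let $\hat v$ be the infimum of $\mathrm{PC}(g,q_0,x,\epsilon)$ over the $g\in\mathcal N$ whose responses are within $\eta$ of the observed frequencies.

**Corollary 2.** *Let $q_0$ be an isotropic Gaussian or uniform on a centred ball. For every $h\in\mathcal N$, we have $\hat v\le\mathrm{PC}(h,q_0,x,\epsilon)$ on an event of probability at least $1-\zeta$. For the variances and funnels of Theorem 4(i), we also have $\hat v\ge \mathrm{PC}(h,q_0,x,\epsilon)-C'\eta$ on this event, with $C'$ independent of $m$ and $\zeta$.*

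*Proof.* By Hoeffding's inequality, $h$ is feasible with probability at least $1-\zeta$. Every feasible $g$ then has responses within $2\eta$ of those of $h$. The densities $q_0(\cdot-x-\delta)$ with $\|\delta\|\le\epsilon$ are bounded by a common multiple of the density of $\mu$. Now apply Theorem 4(i). $\square$

The constants come from a compactness argument. They depend on the network, the variances and the dimension, and they may be very large. We also give no efficient way to compute $\hat v$. The results bound the number of noises, and make no polynomial claim about samples or running time.

## 6 Conclusion & Future Works

**Conditioning.** The main open problem is to bound the constant in Theorem 4, and to choose variances and training procedures that make it small.

**Other architectures.** Theorem 1 applies to any generic polyhedral classifier. Proposition 2 uses free weights and biases, so convolutional networks need a separate argument.

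**Conclusion.** For generic ReLU networks, concentric noises lose only the orientation of each component of the boundary. When the boundary is connected, a number of noises linear in the number of weights gives the perfect certificate.

## A Definitions

We translate so that $x=0$. For a network, this only changes $b_1$.

**Faces and chains.** Let $h$ be polyhedral and generic at $0$. We treat $\Omega=\{h=1\}$ as an extra face, with affine hull $\mathbb R^d$ and with the union of the facets as its boundary. Write $F\gtrdot G$ if $G$ is a face of codimension one in $F$. For $F=\Omega$, this means that $G$ is a facet.

The *foot* $x_F$ is the projection of $0$ on $\operatorname{aff}F$, and $\rho_F=\|x_F\|$. For $F\gtrdot G$, put
$$a(F,G)=\|x_G-x_F\|=\sqrt{\rho_G^2-\rho_F^2}>0 .$$
Near the relative interior of $G$, the set $F$ lies on one side of $\operatorname{aff}G$. Put $\kappa(F,G)=-1$ if this is the side containing $x_F$, and $\kappa(F,G)=+1$ otherwise.

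A *chain from $F_0$* is a sequence $\mathcal C=(F_0\gtrdot\dots\gtrdot F_k)$ with $k\ge0$. Its word, sign and coefficient are
$$w(\mathcal C)=\big(a(F_{j-1},F_j)\big)_{j=1}^k,\qquad \kappa(\mathcal C)=\prod_{j=1}^k\kappa(F_{j-1},F_j),\qquad c(\mathcal C)=\kappa(\mathcal C)\,\mathbb 1\{x_{F_k}\in F_k\}.$$

**Iterated integrals.** For $a>0$, let $\omega_a(t)=a(2\pi)^{-1/2}e^{-a^2t^2/2}$. For finite words $w$ with positive real letters, define
$$I_\emptyset=1,\qquad I_{aw}(t)=\int_t^\infty\omega_a(r)\,I_w(r)\,dr\qquad(t>0).$$
The value $I_w(t)$ is real analytic in the letters of $w$.

**Patterns.** Let $u_\alpha$ be the preactivation of neuron $\alpha$, and let $o$ be the output neuron. The *pattern* of $z$ is $s=(\operatorname{sign}u_\alpha(z))_{\alpha\text{ hidden}}$, with entries in $\{-,0,+\}$. Let $Z(s)=\{\alpha:s_\alpha=0\}$.

Given $s$, replace the ReLU of each hidden neuron by $0$ if its entry is $-$, and by the identity otherwise. The preactivations then become affine functions $A^s_\alpha$ of $z$. By induction on the layers, $z$ has pattern $s$ if and only if $\operatorname{sign}A^s_\alpha(z)=s_\alpha$ for all hidden $\alpha$. In that case $u_\alpha(z)=A_\alpha^s(z)$ for every $\alpha$.

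## B Proofs of Section 3

### B.1 Proof of Theorem 1

For a face $F$, let $\Phi_F(t)=\mathbb P[x_F+Z/t\in F]$, where $Z$ is standard Gaussian in the direction space of $\operatorname{aff}F$. Then $\Phi_\Omega(t)=p(0,h,\gamma_{1/t})$, and $\Phi_F>0$ for $F\ne\Omega$.

**Lemma 1 (Expansion).** *We have $\Phi_F=\sum_{\mathcal C}c(\mathcal C)\,I_{w(\mathcal C)}$, where the sum runs over the chains from $F$.*

*Proof.* By genericity, $x_F$ is not in the affine hull of any proper face of $F$. So for almost every $z\in\operatorname{aff}F$, the segment $[x_F,z]$ meets the relative boundary of $F$ only transversally, in the relative interiors of faces $G\lessdot F$. At such a point it enters $F$ if $\kappa(F,G)=1$, and leaves $F$ otherwise. Hence
$$\mathbb 1_F(z)=\mathbb 1_F(x_F)+\sum_{G\lessdot F}\kappa(F,G)\,\mathbb 1\{[x_F,z]\cap G\neq\emptyset\}.\tag{1}$$

Fix $G$ and let $a=a(F,G)$. Write $Z=r\,(x_G-x_F)+Z'$, with $Z'$ parallel to $\operatorname{aff}G$. The variable $r$ has density $\omega_a$ and is independent of the standard Gaussian $Z'$. The segment to $z=x_F+Z/t$ meets $\operatorname{aff}G$ exactly when $r\ge t$, and it does so at $x_G+Z'/r$. Taking expectations in (1) gives
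$$\Phi_F(t)=\mathbb 1_F(x_F)+\sum_{G\lessdot F}\kappa(F,G)\int_t^\infty\omega_{a(F,G)}(r)\,\Phi_G(r)\,dr .$$
Induction on $\dim F$ completes the proof. $\square$

The next proof follows the argument of [15].

**Lemma 2 (Independence).** *Any family of functions $(J_w)$ on $(0,\infty)$ with $J_\emptyset=1$ and $J_{aw}'=-\omega_aJ_w$ is linearly independent. In particular, this holds for $(I_w)$.*

*Proof.* Let $\mathcal R$ be the ring of finite sums $\sum_\lambda Q_\lambda(t)e^{-\lambda t^2}$, with $\lambda\in\mathbb R$ and polynomials $Q_\lambda$. This representation is unique, as one sees from the growth at infinity. Differentiation replaces $Q_\lambda$ by $Q_\lambda'-2\lambda tQ_\lambda$, which raises the degree of a nonzero $Q_\lambda$ when $\lambda\neq0$. Two facts follow.

(α) If $r\in\mathcal R$ and $r'=\sum_a c_a\omega_a$ with constants $c_a$, then all $c_a$ vanish.

(β) Any nonzero $r\in\mathcal R$ can be turned into $1$ by differentiations and multiplications by units $ce^{\lambda t^2}$. Indeed, shift one exponent to $0$ and differentiate until its term disappears. The other terms survive. When one term remains, shift its exponent to $0$, differentiate it down to a nonzero constant, and rescale.

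Suppose there is a nontrivial relation $\sum_w r_wJ_w=0$ with $r_w\in\mathcal R$. Choose one whose maximal word length $k$ is least, and then whose number of words of length $k$ is least. Clearly $k\ge1$.

The operations in (β) send relations to relations. They act separately on each coefficient of length $k$, because $J_w'$ involves only a shorter word. We may therefore assume $r_{w_0}=1$ for some $w_0$ of length $k$.

Differentiate once more. The new relation has fewer words of length $k$, so it is trivial. Thus $r_w$ is constant for $|w|=k$, and $r_v'=\sum_a r_{av}\,\omega_a$ for $|v|=k-1$. By (α), all $r_{av}$ vanish. This contradicts $r_{w_0}=1$. $\square$

**Lemma 3 (Matching of faces).** *If $h$ and $g$ are generic with the same profile, then $h(0)=g(0)$. Moreover, there is a bijection $F\mapsto F'$ between their faces that preserves $\rho$, dimension, $\gtrdot$ and $\kappa$.*

*Proof.* The word $(a_1,\dots,a_k)$ of a chain from $\Omega$ gives $\rho_{F_j}^2=a_1^2+\dots+a_j^2$. By genericity, it determines the chain. So the terms in the expansion of $\Phi_\Omega$ do not cancel. By Lemma 2, the coefficient $c_w$ of $I_w$ is the same for $h$ and $g$. The empty word gives $h(0)=g(0)$.

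Every nontrivial chain extends to one that ends in a minimal face. A minimal face is an affine subspace, so it contains its foot. Hence the nonempty words of chains from $\Omega$ are exactly the nonempty prefixes of the words with $c_w\neq0$. This set is the same for $h$ and $g$. Matching faces with equal $\rho$ therefore gives a bijection that preserves dimension and $\gtrdot$.

Let $\mathcal C$ be a chain from $\Omega$ to $F\ne\Omega$, with word $w$. By Lemma 1,
$$\kappa(\mathcal C)\,\Phi_F=\sum_v c_{wv}I_v=\kappa(\mathcal C')\,\Phi_{F'} .$$
Both $\Phi_F$ and $\Phi_{F'}$ are positive, so $\kappa(\mathcal C)=\kappa(\mathcal C')$. Comparing a chain with its extension by one face gives $\kappa(F,G)=\kappa(F',G')$. $\square$

**Lemma 4 (Rigidity of a sheet).** *On each sheet, the bijection of Lemma 3 is induced by a single rotation.*

*Proof.* The bijection sends sheets to sheets. Fix a sheet of $h$. A convex polyhedron has the same lineality space as each of its faces. So all facets of the sheet share one lineality space $E$, of codimension $k$ say. The partner sheet has a lineality space $E'$ of the same dimension. Fix a linear isometry $E\to E'$.

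Let $\mathcal C=(\Omega\gtrdot F_1\gtrdot\dots\gtrdot F_k)$ be a maximal chain in the sheet, with feet $x_0=0,x_1,\dots,x_k$. The steps $x_j-x_{j-1}$ form an orthogonal basis of $E^\perp$, with lengths $w(\mathcal C)$. So there is a unique rotation $U_{\mathcal C}$ that extends the fixed isometry and sends each $x_j$ to $x_j'$. It maps $\operatorname{aff}F_j$ onto $\operatorname{aff}F_j'$.

Suppose that another maximal chain $\tilde{\mathcal C}$ in the sheet differs from $\mathcal C$ only in position $j$. We claim that $U_{\mathcal C}\tilde x_j=\tilde x_j'$, so that $U_{\tilde{\mathcal C}}=U_{\mathcal C}$.

*Case $j=k$.* Here $k\ge2$, and $F_{k-1}\cap E^\perp$ is the segment with ends $x_k$ and $\tilde x_k$. The foot $x_{k-1}$ is on its line, and lies between the ends exactly when both signs are $-1$. Distances and signs are preserved, so the claim holds.

*Case $j<k$.* The points $x_{j-1},x_j,\tilde x_j,x_{j+1}$ lie in the plane through $x_{j-1}$ that is orthogonal to $F_{j+1}$ inside $\operatorname{aff}F_{j-1}$. Near the relative interior of $F_{j+1}$, the set $F_{j-1}$ projects to a wedge in this plane with apex $x_{j+1}$. The wedge may be reflex if $j=1$.

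Let $\tau$ and $\tilde\tau$ be the unit directions of its rays, corresponding to $F_j$ and $\tilde F_j$. Orient the plane so that the inward normals are $n=\tau^\perp$ and $\tilde n=-\tilde\tau^\perp$, where $\perp$ is the positive quarter turn. Put $v=x_{j+1}-x_{j-1}$. Then
$$\kappa(F_{j-1},F_j)=\operatorname{sign}\langle n,v\rangle,\qquad \kappa(F_j,F_{j+1})=\operatorname{sign}\langle\tau,v\rangle,\qquad x_j-x_{j-1}=\langle n,v\rangle n,$$
and the same holds with tildes. Since $\det(v,\tau^\perp)=\langle v,\tau\rangle$, we get
$$\det(v,x_j-x_{j-1})=\langle n,v\rangle\langle\tau,v\rangle,\qquad \det(v,\tilde x_j-x_{j-1})=-\langle\tilde n,v\rangle\langle\tilde\tau,v\rangle .$$
So the signs $\kappa$ tell whether $x_j$ and $\tilde x_j$ are on the same side of the line through $x_{j-1}$ and $x_{j+1}$. The values of $\rho$ give the distances from $\tilde x_j$ to these two points. Together they fix $\tilde x_j$ relative to the nondegenerate triangle $x_{j-1}x_jx_{j+1}$. This proves the claim.

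Any two maximal chains of the sheet are joined by such moves. To see this, work modulo $E$. In one facet, the chains ending at a given vertex are the flags of its vertex figure, and the flags of a convex polytope are connected by these moves [20]. The vertices of a pointed polyhedron are connected by its bounded edges, which give moves with $j=k$. Finally, shared ridges give moves with $j=1$ between facets.

Thus $U=U_{\mathcal C}$ does not depend on $\mathcal C$, and it matches all feet and affine hulls in the sheet. A facet $F$ is the intersection of half-spaces of $\operatorname{aff}F$ bounded by the $\operatorname{aff}G$ with $G\lessdot F$. The sign $\kappa(F,G)$ says which half-space to take. Hence $UF=F'$. $\square$

*Proof of Theorem 1.* Lemmas 3 and 4 give (a)⇒(c), since $\kappa(\Omega,F)$ records the class-1 side of $F$. Under (c), the expansions of Lemma 1 agree term by term, which gives (a).

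Let $m_h(r)$ be the mean of $h$ on the sphere of radius $r$. The profile is a constant times
$$\sigma^{-d}\int_0^\infty m_h(r)\,r^{d-1}e^{-r^2/2\sigma^2}\,dr .$$
By uniqueness of Laplace transforms, it determines $m_h$ almost everywhere. Hence (a)⇔(b).

If there is at most one sheet and (c) holds, then $h$ and $g\circ U$ have the same facets, signs and value at $0$, for a suitable $U$. By (1), they agree almost everywhere. Conversely, $g\simeq h$ clearly implies (a). $\square$

### B.2 Proof of Proposition 1

The condition is clearly sufficient. For the converse, let $F$ be a convex polytope of positive dimension, in any position. Almost everywhere in $\operatorname{aff}F$,
$$\mathbb 1_F=-\sum_G\kappa(F,G)\,\mathbb 1_{\operatorname{conv}(\{x_F\}\cup G)},$$
where the sum runs over the $G\lessdot F$ with $x_F\notin\operatorname{aff}G$. This follows by counting crossings along the ray from $z$ that points away from $x_F$.

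Cut $K$ and $K'$ into convex pieces and iterate this identity. Then $\mathbb 1_K-\mathbb 1_{K'}$ becomes an integer combination of indicators of orthoschemes. In suitable orthonormal coordinates, each has the form $\{0\le z_d/a_d\le\dots\le z_1/a_1\le1\}$. Its response to $\gamma_{1/t}$ is
$$V_w(t)=\int_{0\le r_d\le\dots\le r_1\le t}\ \prod_j\omega_{a_j}(r_j)\,dr,\qquad w=(a_1,\dots,a_d).$$
Define $V_w$ in the same way for words of any length. Lemma 2 applies to $(-1)^{|w|}V_w$. So if the profiles agree, the multiplicities of the orthoschemes with any given word sum to zero. Orthoschemes with the same word are rotations of each other. $\square$

### B.3 Proof of Proposition 2

Let $\Gamma=\{f_\theta=0\}$. For a pattern $s$, let $L_s$ be the common zero set of the $A^s_\alpha$ with $\alpha\in Z(s)\cup\{o\}$. Call $\theta$ *nondegenerate* if the patterns occurring on $\Gamma$ satisfy the following conditions.

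(N1) For each such $s$, the equations defining $L_s$ have linearly independent linear parts.

(N2) The distances from $0$ to the $L_s$ are positive and pairwise distinct.

**Step 1: (N1) holds almost everywhere.** Fix the weights and $s$. If the linear parts are dependent, then $L_s$ is empty unless the constant terms lie in a proper subspace. With the other biases fixed, these terms are a unitriangular affine function of $(b_\alpha)_{\alpha\in Z(s)\cup\{o\}}$. So $L_s$ is empty for almost all biases.

**Step 2: the structure of $\Gamma$ under (N1).** This description is known; see [21]. For $s$ occurring on $\Gamma$, let
$$F_s=\{z\in L_s:\ s_\alpha A^s_\alpha(z)\ge0\text{ for all hidden }\alpha\}.$$
By induction on the layers, $F_s$ is the set of points of $\Gamma$ whose pattern arises from $s$ by setting some entries to $0$. It is a convex polyhedron with affine hull $L_s$. Its faces are sets $F_{s'}$, and two such sets are disjoint or meet in a common face.

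Near a point $z\in\Gamma$ with pattern $s$, each $u_\alpha-A^s_\alpha$ is a linear combination of the functions $\mathrm{ReLU}(u_\beta)-u_\beta$, with $\beta\in Z(s)$ in earlier layers. By (N1), we can complete $(A_\alpha^s)_{\alpha\in Z(s)\cup\{o\}}$ to affine coordinates. Replacing each of these $A^s_\alpha$ by $u_\alpha$ is then a triangular homeomorphism near $z$.

In the new coordinates, $\Gamma$ is the hyperplane $u_o=0$, and the facets through $z$ are its $2^{|Z(s)|}$ orthants. So $f_\theta$ changes sign across $\Gamma$, every ridge lies in two facets, and the facets through any point are linked by ridges. Hence $h_\theta$ is polyhedral, and its sheets are the components of $\Gamma$.

The sets $\{f_\theta\ge0\}$ and $\{f_\theta\le0\}$ are the closures of the two open class regions. If these regions are connected, then so is $\Gamma$. Indeed, two closed connected sets that cover $\mathbb R^d$ have connected intersection, by unicoherence of $\mathbb R^d$.

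**Step 3: (N2) holds almost everywhere.** Assume (N1), and suppose that $s\neq s'$ occur on $\Gamma$ with $L_s=L_{s'}$.

If $s$ and $s'$ have the same negative entries, then $A^s=A^{s'}$. Up to exchanging them, some $\alpha$ has $s_\alpha=0$ and $s'_\alpha=+$. Then $A_\alpha^s$ vanishes on $L_s$ but not on $L_{s'}$, a contradiction.

Otherwise, we may assume that $s_\alpha=-$ and $s'_\alpha\ne-$ for some $\alpha$. Then $L_s$ does not depend on $b_\alpha$. The derivative $\partial A_o^{s'}/\partial b_\alpha$ is the sum of the products of weights along the paths from $\alpha$ to $o$ that avoid the negative entries of $s'$. Such a path exists, since otherwise a whole layer would be negative and $A_o^{s'}$ would be constant, against (N1).

This derivative is therefore a nonzero polynomial in the weights. When it does not vanish, different values of $b_\alpha$ give disjoint sets $L_{s'}$. So at most one value gives $L_{s'}=L_s\ne\emptyset$.

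Thus, for almost every $\theta$, the $L_s$ are distinct, and (N2) holds with almost every centre in place of $0$. Moving the centre acts on $\theta$ by a measure-preserving shear. By Fubini's theorem, (N2) holds at $0$ for almost every $\theta$. $\square$

### B.4 Proof of Proposition 3

Take a unit vector $e$ and $t_1<t_2<t_3<t_4$. Let $h_{e,t}$ vanish exactly where $\langle e,z\rangle\in[t_1,t_2]\cup[t_3,t_4]$.

This classifier belongs to $\mathcal N$. The first layer computes $\mathrm{ReLU}(\langle e,z\rangle-t_1+2)$. The second builds the function of $\langle e,z\rangle$ that equals $1$ up to $t_1-1$ and then has slopes $-1,1,-1,1$, changing at the midpoints $(t_i+t_{i+1})/2$. All nearby parameters give classifiers of the same form, with nearby $(e,t)$. These are generic at $0$ when the $|t_i|$ are positive and distinct.

Take $t$ near $(-12.1,-11.1,10,11)$. Let $h=h_{e,t}$ and $g=h_{e,(t_3,t_4,-t_2,-t_1)}$. Passing from $h$ to $g$ reflects one slab, so all isotropic responses agree.

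A unit-variance Gaussian gives an interval of length $1$ mass at most $0.383$, and the two slabs of $h$ are more than $20$ apart. So the perfect certificate of $h$ exceeds $0.6$. At $\delta=11.05\,e$, the slabs of $g$ have total mass close to $\mathbb P[0.05\le|Z_1|\le1.05]>0.666$. So the perfect certificate of $g$ is below $0.34$. $\square$

## C Proofs of Section 4

We use standard facts about semialgebraic sets [22]. Semialgebraic maps do not increase dimension, and taking the closure adds a set of smaller dimension. A set of dimension at most $D$ is locally a $D$-manifold outside a subset of dimension less than $D$.

### C.1 A compact space of networks

Rotating the input makes $W_1$ lower triangular. Rescaling the neurons layer by layer then gives each incoming vector (weights and bias) norm $1$ or $0$, without changing the classifier. Let $\Sigma$ be the set of parameters of this form. Every $g\in\mathcal N$ is a rotation of some $h_\theta$ with $\theta\in\Sigma$.

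The subset $\Sigma_0$ where all the norms equal $1$ is a product of spheres of total dimension $D$, and $\dim(\Sigma\setminus\Sigma_0)<D$. Off a null set, QR decomposition and rescaling identify the parameter space locally with the product of $\Sigma_0$, a Stiefel manifold and a space of scales. So a set of parameters that is invariant under rotations and rescalings is null if and only if its trace on $\Sigma_0$ is null. Being nondegenerate and being a funnel are both invariant properties.

Let $\iota(\theta)$ be the list of all the $A_\alpha^s$, viewed as vectors of $\mathbb R^{d+1}$ and normalized when nonzero. Let $Y$ be the closure of $\iota(\Sigma)$. It is compact and semialgebraic, with $\dim Y\le D$.

For $y\in Y$, put $H_y(z)=1$ if, for some $s$, we have $y_o^s(z)>0$ and $\operatorname{sign}y^s_\alpha(z)=s_\alpha$ for all hidden $\alpha$. Put $H_y(z)=0$ otherwise. Then $H_{\iota(\theta)}=h_\theta$.

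The measure $\mu$ is the law of $(Z_1,\dots,Z_d)/Z_0$ for independent standard Gaussians. Hence two nonzero affine functions disagree in sign with $\mu$-probability equal to their angle divided by $\pi$. The zero vector is at distance $1$ from the unit sphere. It follows that $y\mapsto H_y$ is Lipschitz from $Y$ to $L^1(\mu)$.

### B.2-independent reduction: finitely many noises

The following is a Lipschitz version of the dimension count in [16, 17]. Let $(q_v)_{v\in V}$ be either the centred isotropic Gaussians or the centred diagonal Gaussians. Here $V=(0,\infty)^k$, with $k=1$ or $k=d$ respectively.

**Lemma 5.** *Let $X$ be semialgebraic of dimension at most $m$. Let $y\mapsto K_y$ be a Lipschitz map from $X$ to $L^1(\mu)$, with $|K_y|\le1$. Put $\Psi(y,v)=\int K_y\,q_v$. For almost every $(v_0,\dots,v_m)$, every $y$ with $\Psi(y,v_0)=\dots=\Psi(y,v_m)=0$ satisfies $\Psi(y,\cdot)\equiv0$.*

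*Proof.* Each $\Psi(y,\cdot)$ is real analytic. Each $v$-derivative of $q_v$ is bounded by a multiple of the density of $\mu$, locally uniformly in $v$. So every $v$-derivative of $\Psi$ is locally Lipschitz on $X\times V$.

Let $B$ be the set of $(y,v_0,\dots,v_m)$ that violate the conclusion. At a point of $B$, analyticity gives, for each $i$, a $v$-derivative $\Psi_i$ of $\Psi$, possibly of order zero, and a coordinate $j_i$ such that
$$\Psi_i(y,v_i)=0\neq\partial_{j_i}\Psi_i(y,v_i).$$
There are countably many choices of $(\Psi_i,j_i)_i$. Fix one, and consider the set defined by these conditions. By the mean value theorem, on this set the $j_i$-th coordinate of $v_i$ is locally a Lipschitz function of $y$ and the other coordinates of $v_i$.

So $B$ has Hausdorff dimension at most $m+(m+1)(k-1)<(m+1)k$. Its projection to $V^{m+1}$ is therefore null. $\square$

### C.2 Proof of Theorem 2

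Apply Lemma 5 with $X=Y$ and $K_y=H_y-h$. For almost every choice of $D+1$ variances, any $g\in\mathcal N$ with the responses of $h$ has the profile of $h$. If $g\in\mathcal N_x$, Theorem 1 gives $g\simeq h$.

For the simultaneous statement, take $X=Y\times Y$ and $K_{(y,y')}=H_y-H_{y'}$. Translations of the input preserve $\mathcal N$, so the same variances work at every $x$. $\square$

### C.3 Proof of Theorem 3

Build $Y$ without the triangular constraint, so that $\dim Y\le P$. By Lemma 5, we may assume that $g$ and $h$ have the same response to every centred diagonal Gaussian. Then $h\circ\Lambda$ and $g\circ\Lambda$ have the same profile for every positive diagonal matrix $\Lambda$.

For $\Lambda$ near $I$, both classifiers are generic, and the order of their faces by distance does not change. So the bijection $F\mapsto F'$ of Lemma 3 does not depend on $\Lambda$.

For each facet, write $\operatorname{aff}F=\{z:\langle\xi_F,z\rangle=1\}$. Lemma 4 gives a rotation $U_\Lambda$ with $U_\Lambda\Lambda\xi_F=\Lambda\xi_{F'}$ for all facets $F$. Hence, for all facets $F,G$ and all $\Lambda$ near $I$,
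$$\sum_j\Lambda_{jj}^2\,\xi_{F,j}\,\xi_{G,j}=\sum_j\Lambda_{jj}^2\,\xi_{F',j}\,\xi_{G',j}.$$
So the equality holds separately for each $j$. This forces $(\xi_{F',j})_F=\pm(\xi_{F,j})_F$. Thus there is a diagonal sign matrix $S$ with $U_I\xi_F=\xi_{F'}=S\xi_F$ for all $F$.

Off the facet hyperplanes, $h(z)$ depends only on the numbers $\langle\xi_F,z\rangle$. Therefore $g(z)=h(U_I^{\top}z)=h(Sz)$ almost everywhere. The matrix $S$ preserves $q_0$ and every $\ell_p$ ball. $\square$

### C.4 Proof of Theorem 4

The second part of the next lemma locates neurons from the bends they create, as in [8, 9].

**Lemma 6.** *The set $\Gamma$ of a funnel is connected. Moreover, for any classifier $h$, only finitely many nondegenerate funnels $\theta\in\Sigma_0$ satisfy $h_\theta\simeq h$.*

*Proof.* Suppose the columns of $W$ positively span its target space. Minus their sum is a nonnegative combination of them, so $W$ has a kernel vector $v_0$ with all entries at least $1$. If $W^\dagger$ is a right inverse of $W$, the map
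$$v\mapsto W^\dagger v+\big(1+\|W^\dagger v\|_\infty\big)v_0$$
is a continuous section of $W$ with strictly positive values.

The function $f_\theta$ is a composition of three kinds of maps: the first affine layer, the maps $\mathrm{ReLU}:\mathbb R^{n_l}\to\mathbb R_+^{n_l}$, and the affine maps $\mathbb R_+^{n_l}\to\mathbb R^{n_{l+1}}$. Each has convex fibres and a continuous section, so it pulls connected sets back to connected sets. Hence $\Gamma=f_\theta^{-1}(0)$ is connected.

Now let $\theta$ be a nondegenerate funnel. Write $A^+_\alpha$ for the affine functions of the all-plus pattern. Take distinct neurons $\alpha,\beta$ in the same hidden layer. Starting from output $0$ and going backwards, choose preactivations that vanish at $\alpha$ and $\beta$ and are positive at every other hidden neuron. Definition 5 allows this, and yields a point of $\Gamma$ with that pattern.

By Step 2 of B.3, changing the entry of $\beta$ to $+$ or to $-$ gives two ridges. Both lie in the hyperplane $\{A_\alpha^+=0\}$. Their affine hulls are distinct by (N2), so together they span it. Choosing all preactivations positive shows in the same way that $\{A_o^+=0\}$ is the hull of a facet.

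A classifier determines its facet hyperplanes, and each ridge hull is the intersection of two of them. So the classifier leaves finitely many possibilities for each hyperplane $\{A_\alpha^+=0\}$. Given the earlier layers, the all-plus affine map from $z$ to the input of $\alpha$ is onto. The hyperplane then determines the normalized incoming vector of $\alpha$ up to sign.

Thus finitely many normalized nondegenerate funnels have a given classifier. Each has finitely many rotations with $W_1$ lower triangular, because $W_1W_1^\top$ is positive definite. $\square$

*Proof of Theorem 4.* Partition the nondegenerate $\theta\in\Sigma_0$ according to three data: the patterns occurring on $\Gamma$, the coefficients $c(\mathcal C)$, and which $A_\alpha^s$ vanish identically. This partition is finite and semialgebraic. Let $\Sigma^\circ$ be the union of the interiors of its parts. By B.3, $\dim(\Sigma\setminus\Sigma^\circ)<D$.

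On $\Sigma^\circ$, the map $\iota$ is analytic and each $\rho_F^2$ is locally a rational function of $\theta$. By Lemma 1, the response of $h_\theta$ to each $\gamma_\sigma$ is analytic there. Let $O$ be the open set of funnels in $\Sigma^\circ$. By C.1, it suffices to treat almost every $\theta\in O$.

Given the variances, put
$$R(y)=\big(p(0,H_y,\gamma_{\sigma_i})\big)_{i=0}^D,\qquad T=R\circ\iota .$$
The map $R$ is Lipschitz on $Y$. Consider the following property of $\theta$.

(W) Every $y\in Y$ with $R(y)=T(\theta)$ gives a classifier $H_y$ with the profile of $h_\theta$.

The set of pairs $(\theta,\text{variances})$ where (W) fails is the projection of a locally closed set, so it is measurable. By Lemma 5 and Fubini's theorem, for almost every choice of variances, (W) holds for almost every $\theta\in\Sigma^\circ$. Fix such variances.

**Step 1: $T$ has rank $D$ almost everywhere on $O$.** An analytic map has constant rank near almost every point. Take such a point $\theta\in O$ that satisfies (W). If the rank were less than $D$, the fibre of $T$ would contain a curve in $O$ through $\theta$. All networks on this curve would have the profile of $h_\theta$, which has a single sheet. By Theorem 1, they would all be rotations of $h_\theta$. This contradicts Lemma 6.

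So $T$ is bi-Lipschitz near almost every point of $O$. Consequently, $O\cap T^{-1}(N)$ is null whenever $N$ has zero Hausdorff measure $\mathcal H^D$.

**Step 2: exceptional competitors.** Call $y\in Y$ *regular* if $Y$ is a $D$-manifold near $y$, and $y=\iota(\theta')$ for some $\theta'\in\Sigma^\circ$ at which $T$ has rank $D$.

Near such a $\theta'$, the map $T=R\circ\iota$ is bi-Lipschitz, so $\iota$ is injective. By invariance of domain, $\iota$ maps a neighbourhood of $\theta'$ onto a neighbourhood of $y$ in $Y$. Since $\iota$ is locally Lipschitz, $R$ is bi-Lipschitz near $y$.

Every other point of $Y$ lies in one of three sets: $Y\setminus\iota(\Sigma^\circ)$, the set where $Y$ is not locally a $D$-manifold, or $\iota(\{\theta'\in\Sigma^\circ:\operatorname{rank}T<D\})$. The first two have dimension less than $D$, so their images under $R$ are $\mathcal H^D$-null. The image of the third is $\mathcal H^D$-null by the area formula.

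**Step 3: proof of (i).** By Steps 1 and 2, almost every $\theta\in O$ satisfies (W) and has a fibre $M=R^{-1}(T(\theta))$ made of regular points. These points are isolated and $Y$ is compact, so $M$ is finite.

For $y\in M$, the classifier $H_y$ comes from a nondegenerate network and has the profile of $h_\theta$. By Theorem 1, $H_y\simeq h_\theta$.

The map $R$ is bi-Lipschitz near each point of $M$. Outside these neighbourhoods, $\|R(y)-T(\theta)\|$ has a positive lower bound, by compactness. Hence
$$\operatorname{dist}(y,M)\le C_0\,\|R(y)-T(\theta)\|\qquad\text{for all }y\in Y .$$
Every $g\in\mathcal N$ is a rotation of some $H_y$. The map $y\mapsto H_y$ is Lipschitz, and $\mu$ is rotation invariant. This proves (i).

**Step 4: proof of (ii).** The responses to $D-1$ noises $\gamma_\sigma$ form an analytic map $O\to\mathbb R^{D-1}$. Near almost every $\theta$, it has constant rank less than $D$, so its fibre contains a curve. By Lemma 6, only finitely many points of this curve give rotations of $h_\theta$.

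Now take $D-1$ arbitrary noises. By Step 1, there is a nonempty open subset of $O$ on which $T$ is injective, provided that the architecture has a funnel. No two of its classifiers are rotations of each other. On this set, the $D-1$ responses are continuous in $\theta$, because $h_\theta$ is bounded and varies continuously in $L^1(\mu)$. By invariance of domain, a continuous map from a $D$-manifold to $\mathbb R^{D-1}$ is not injective. $\square$
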